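# Optimal exponents for evolution inclusions with time dependent convex subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $-\dot x\in\partial\phi(t,x)+F(t,x)$, $x(0)\in\operatorname{dom}\phi(0,\cdot)$, in a separable Hilbert space. The convex function $\phi(t,\cdot)$ is of compact type and varies with $t$ as in Yotsutani's condition, but with arbitrary exponents $\alpha\in[0,1]$, $\beta\in[1,\infty]$. The multifunction $F$ is closed valued, graph measurable and lower semicontinuous in $x$, and $d(0,F(t,x))\le\psi(t)(1+\|x\|)$. We prove that a strong solution exists if $\beta>1$, $\alpha+1/\beta\le1$ and $\psi\sqrt{\log(1+\psi)}$ is integrable. For every other pair of exponents existence can fail, even with $F=\{0\}$. The class of bounds $\psi$ is the largest rearrangement invariant subclass of $L^1_+$ for which the theorem holds.

*Keywords:* convex subdifferential, strong solution, nonconvex perturbation, Lipschitz envelope, Lyapunov function, Zygmund class

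*Classification:* 34G25, 47J35

## 1. Introduction.

This paper concerns strong solutions of the problem

$$(*)\qquad -\dot x(t)\in\partial\phi(t,x(t))+F(t,x(t))\ \text{ a.e.},\qquad x(0)=x_0,$$

in a separable Hilbert space. Here $\phi(t,\cdot)$ is convex, its domain may move with $t$, and the values of $F$ need not be convex.

For single valued forcing the theory goes back to Brezis [6], Kenmochi [14] and Yotsutani [19]. Yotsutani requires, roughly, that a point of energy $E$ at time $t$ can be carried to time $s>t$ by a displacement of size $|g(s)-g(t)|E^\alpha$, with a controlled gain of energy. Here $\dot g\in L^\beta$, where $\beta=2$ for $\alpha\le1/2$ and $\beta=1/(1-\alpha)$ for $\alpha\ge1/2$. Under this condition and for $\phi$ of compact type, Papageorgiou [16, Theorem 3.1] solved $(*)$ when $F$ is graph measurable, lower semicontinuous in $x$ and bounded by a function $\psi\in L^2$.

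Later work has varied the assumptions on $F$. Saïdi–Yarou [17] put the compactness on the perturbation, and Timoshin [18] allows unbounded values under a Lipschitz type condition. Aigner–Simsen–Waurick [1] treat coupled systems, still with Yotsutani's exponents and square integrable forcing. For $L^1$ data one has weak or mild solutions, which need not be absolutely continuous (Bénilan–Brezis [3], Bothe [5]). Absolutely continuous solutions with $L^1$ data are known for the sweeping process (Moreau [15]) and for operators whose minimal section grows linearly (see Jourani–Torres-Valdebenito [13]). That growth condition excludes the Laplacian.

We extend Papageorgiou's theorem to all exponents with

$$\beta>1,\qquad \alpha+\frac1\beta\le1,$$

and to all $\psi$ with $\int\psi\sqrt{\log(1+\psi)}<\infty$ (Theorem 5.1). Thus $\beta=2$ can be lowered to $1/(1-\alpha)$ when $0<\alpha<1/2$, and to any $\beta>1$ when $\alpha=0$. The convex valued case is Theorem 6.1. Theorem 7.1 shows that no other pair of exponents, and no larger rearrangement invariant class of integrable bounds, is possible.

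The classical estimate of $\dot x$ in $L^2$ is false in the new range. We prove instead that the velocities are uniformly integrable, using a Lyapunov function made of iterated Lipschitz envelopes of the energy. This is the main new step. The envelopes themselves are classical (Pasch–Hausdorff, see [2]), and they play a role similar to the truncations of Boccardo–Gallouët [4]. The approximation scheme follows [14] and [19], and the fixed point arguments follow [16].

## 2. Preliminaries.

Throughout, $T=[0,b]$ carries the Lebesgue $\sigma$-field, $H$ is a separable real Hilbert space with its Borel $\sigma$-field, and $B_r=\{x\in H:\|x\|\le r\}$. We write $P_f(H)$ for the nonempty closed subsets of $H$, and $P_{fc}(H)$ for those which are also convex. A multifunction is graph measurable if its graph belongs to the product $\sigma$-field. The set of integrable selectors of $G:T\to2^H$ is denoted by $S^1_G$. A subset of $L^1(H)$ is decomposable if with $f,f'$ it contains $\chi_Af+\chi_{T\setminus A}f'$ for every measurable $A$.

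We use the following known results.

**(A)** A graph measurable $G:T\to2^H\setminus\{\emptyset\}$ has a measurable selector, and $t\mapsto d(f(t),G(t))$ is measurable for measurable $f$ [7, Theorems III.22 and III.23].

**(B)** A lower semicontinuous (l.s.c.) multifunction from a compact metric space into $L^1(H)$, with nonempty closed decomposable values, has a continuous selector [10].

**(C)** Bounded uniformly integrable subsets of $L^1(H)$ are relatively weakly compact [9].

**(D)** Let $\Phi$ be proper, convex and l.s.c. on $H$, and let $\Phi_\varepsilon(y)=\min_x\{\Phi(x)+\|x-y\|^2/2\varepsilon\}$. Then $\Phi_\varepsilon$ is convex with $1/\varepsilon$-Lipschitz gradient, and $\Phi_\varepsilon\uparrow\Phi$ as $\varepsilon\downarrow0$. The minimum is attained at $J=y-\varepsilon\nabla\Phi_\varepsilon(y)$, and $\nabla\Phi_\varepsilon(y)\in\partial\Phi(J)$ [6].

A *strong solution* of $(*)$ is a function $x\in C(T,H)$, absolutely continuous on compact subintervals of $(0,b)$, such that $x(0)=x_0$ and $-\dot x(t)\in\partial\phi(t,x(t))+f(t)$ a.e. for some $f\in S^1_{F(\cdot,x(\cdot))}$. We write $(*)_f$ for the problem with $F(t,x)=\{f(t)\}$. If $x$ solves $(*)_f$ and $y$ solves $(*)_{f'}$, monotonicity gives

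$$\tfrac12\|x(t)-y(t)\|^2\le\int_0^t(f'-f,x-y)\,ds,\qquad \|x(t)-y(t)\|\le\int_0^t\|f-f'\|\,ds.\tag{2.1}$$

Let $\Lambda$ be the class of measurable $\psi:T\to\mathbf R_+$ with

$$\int_0^b\psi\sqrt{\log(1+\psi)}\,dt<\infty .$$

It is a convex cone in $L^1_+$ and contains $L^p_+$ for every $p>1$.

For $0\le\alpha\le1$ and $1\le\beta\le\infty$ consider the following hypothesis.

$\underline{H(\phi)_{\alpha,\beta}}$: $\phi:T\times H\to\mathbf R\cup\{+\infty\}$ has these properties.

1. Each $\phi(t,\cdot)$ is proper, convex and l.s.c.
2. To each integer $r\ge1$ correspond $K_r>0$, an absolutely continuous $g_r$ with $\dot g_r\in L^\beta(T)$, and $h_r$ of bounded variation, such that for $t\le s$ and $x\in B_r\cap\operatorname{dom}\phi(t,\cdot)$ some $\hat x\in H$ satisfies
$$\|\hat x-x\|\le|g_r(s)-g_r(t)|\,(\phi(t,x)+K_r)^\alpha,$$
$$\phi(s,\hat x)\le\phi(t,x)+|h_r(s)-h_r(t)|\,(\phi(t,x)+K_r).$$
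3. Each $\phi(t,\cdot)$ is of compact type: the sets $\{x:\|x\|^2+\phi(t,x)\le c\}$ are compact.

The inequalities in (2) are Yotsutani's, as adopted in [16] (where the term $h_r(t)$ is missing in print). It is understood that $\phi+K_r\ge0$ on $T\times B_r$. For $\alpha=0$ this can be arranged by enlarging $K_r$, as one sees by taking $s=b$.

Call $(\alpha,\beta)$ *admissible* if $\beta>1$ and $\alpha+1/\beta\le1$. All of Yotsutani's pairs are admissible.

Enlarging $K_r$ and passing to variation functions, we may assume that $\phi+K_r\ge1$ on $T\times B_r$, and that $g_r,h_r$ are nondecreasing and vanish at $0$. Then (2) persists when $\alpha$ is increased. **In the existence proofs we therefore assume that $0<\alpha\le1$ and $\alpha+1/\beta=1$.**

In the next two lemmas (1) and (2) hold and $x_0\in\operatorname{dom}\phi(0,\cdot)$.

**Lemma 2.1.** *There is $M\ge1$, depending only on $\phi$ and $x_0$, with the following properties.*

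(i) *$\phi(t,x)\ge-M(1+\|x\|)$ on $T\times H$.*

(ii) *For every $\delta\in(0,1]$ there is a step function $z:T\to B_M$, with jumps of total length at most $M$, such that each $z(t)$ is within $\delta$ of a point $\tilde z(t)\in B_M$ with $\phi(t,\tilde z(t))\le M$.*

PROOF: Applying (2) at $(0,x_0)$, we find an integer $m\ge1$ and points $w(s)\in B_m$ with $\phi(s,w(s))\le m$ for all $s\in T$. Take $r=m+1$ and drop the index $r$.

On $B_r$ we have $\phi\ge-K$. If $x\notin B_r$, then $d=\|x-w(t)\|>1$ and $w(t)+(x-w(t))/d\in B_r$. Convexity gives $\phi(t,x)\ge-(K+m)d$, which proves (i).

Put $A=(m+K)e^{h(b)}$. Split $T$ into $N$ intervals on each of which $g$ increases by at most $A^{-\alpha}$; the number $N$ does not depend on $\delta$. Partition each of them by points $t_0<\dots<t_l$ with $g(t_{i+1})-g(t_i)\le\delta A^{-\alpha}$. Let $z_0=w(t_0)$, and obtain $z_{i+1}$ from $(t_i,z_i)$ by (2) with $s=t_{i+1}$. By induction,

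$$\phi(t_i,z_i)+K\le(m+K)e^{h(t_i)}\le A,\qquad \sum_{k<i}\|z_{k+1}-z_k\|\le A^\alpha(g(t_i)-g(t_0))\le1 .$$

So $z_i\in B_r$ and the construction can continue. For $t\in[t_i,t_{i+1})$ let $z(t)=z_i$, and obtain $\tilde z(t)$ from $(t_i,z_i)$ by (2) with $s=t$; the point $b$ is included in the last interval. Then $\|\tilde z(t)-z(t)\|\le\delta$ and $\phi(t,\tilde z(t))\le A$. The jumps of $z$ add up to at most $N(1+2r)$. ∎

For $t\le s$ we abbreviate $\Delta g=g(s)-g(t)$, and similarly for other functions of time.

**Lemma 2.2.** *Let $r\ge M+1$ be an integer, and let $\Phi=\phi+K_r$ on $T\times B_r$ and $\Phi=+\infty$ elsewhere. There are nondecreasing functions $g,h$ vanishing at $0$, with $g$ absolutely continuous and $\dot g\in L^\beta$, such that for $t\le s$ and every $x\in\operatorname{dom}\Phi(t,\cdot)$ some $\tilde x$ satisfies*

$$\|\tilde x-x\|\le\Delta g\,\Phi(t,x)^\alpha,\qquad\Phi(s,\tilde x)\le(1+\Delta h)\Phi(t,x).$$

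PROOF: Take $\hat x$ from (2) and let $d=\|\hat x-x\|$. Choose $w\in B_{r-1}$ with $\phi(s,w)\le M$, and put $\tilde x=(\hat x+dw)/(1+d)$. Then $\|\tilde x\|\le r$ and $\|\tilde x-x\|\le(2r+1)d$. By convexity,

$$\Phi(s,\tilde x)\le(1+\Delta h_r)\Phi(t,x)+d(M+K_r).$$

Since $\Phi\ge1$, we have $d\le\Delta g_r\,\Phi(t,x)$. So $g=(2r+1)g_r$ and $h=h_r+(M+K_r)g_r$ have the required properties. ∎

## 3. A Lyapunov function.

Let $u:H\to\mathbf R_+$ be convex, continuous and Gâteaux differentiable, and let $L>0$. The Lipschitz envelope

$$u^{[L]}(x)=\min_y\{u(y)+L\|x-y\|\}$$

is nonnegative, convex and $L$-Lipschitz. The minimum is attained, by coercivity and weak lower semicontinuity. The envelope is again Gâteaux differentiable, and for any minimizer $y$,

$$\nabla u^{[L]}(x)=\nabla u(y),\qquad\text{and}\qquad\nabla u(y)=L\,\frac{x-y}{\|x-y\|}\ \text{ if }y\ne x.\tag{3.1}$$

The second formula is the optimality condition. For the first, let $q\in\partial u^{[L]}(x)$. For all $v\in H$,

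$$u(y+v)+L\|x-y\|\ge u^{[L]}(x+v)\ge u(y)+L\|x-y\|+(q,v),$$

so $q=\nabla u(y)$. A continuous convex function with a unique subgradient at a point is Gâteaux differentiable there.

Fix $n\ge1$ and define

$$V_0=0,\qquad V_j=\big(V_{j-1}+2^{-j}u^{[2^j]}\big)^{[\sqrt j\,]},\qquad V=V_n .$$

Then $V$ is convex, $\sqrt n$-Lipschitz and Gâteaux differentiable. Unwinding the definition gives

$$V(x)=\min\sum_{j=1}^n\Big(\sqrt j\,\|w_j-w_{j-1}\|+\|w_{j-1}-y_j\|+2^{-j}u(y_j)\Big),\tag{3.2}$$

where $w_n=x$ and $w_0,\dots,w_{n-1},y_1,\dots,y_n$ range over $H$. In particular $0\le V\le u$.

**Lemma 3.1.** *Suppose also that $\nabla u$ is continuous. Then $D(x)=(\nabla V(x),\nabla u(x))$ is continuous and nonnegative, and the following hold.*

(a) *If $\|\nabla u(x)\|\ge2$, then $D(x)\ge\frac14\min\{\|\nabla u(x)\|,2^n\}$.*

(b) *$\|\nabla V(x)\|\le6\sqrt{\log(1+D(x))}$.*

(c) *The minimum in (3.2) is attained at points such that $u(y_j)\le u(x)$ for all $j$ and*

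$$\sum_{j=1}^n2^{-j}\|\nabla u(y_j)\|\,u(y_j)^\alpha\le\Gamma(x):=\begin{cases}c_\alpha\,(V(x)D(x))^\alpha,&0<\alpha<\frac12,\\ u(x)^{\alpha-1/2}(V(x)D(x))^{1/2},&\frac12\le\alpha\le1,\end{cases}$$

*where $c_\alpha$ depends only on $\alpha$.*

PROOF: The map $\nabla V$ is bounded and has a demiclosed graph, so it is norm to weak continuous. Hence $D$ is continuous.

Starting from $w_n=x$, let $w_{j-1}$ be a minimizer for $V_j(w_j)$, and let $y_j$ be a minimizer for $u^{[2^j]}(w_{j-1})$. These points realize (3.2). Put

$$a_j=\nabla u(y_j),\qquad\eta_j=\nabla u(w_j),\qquad q_j=\nabla V_j(w_j),\qquad D_j=(q_j,\eta_j).$$

By (3.1), $q_0=0$ and $q_j=q_{j-1}+2^{-j}a_j$, with $\|a_j\|\le2^j$ and $\|q_j\|\le\sqrt j$. Also $w_{j-1}-y_j$ is a nonnegative multiple of $a_j$, and $w_j-w_{j-1}$ is a nonnegative multiple of $q_j$. The monotonicity of $\nabla u$ therefore gives $(\eta_{j-1},a_j)\ge\|a_j\|^2$ and $(\eta_j,q_j)\ge(\eta_{j-1},q_j)$; when the two points involved coincide, these are equalities. Thus

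$$D_j\ge(\eta_{j-1},q_j)\ge D_{j-1}+2^{-j}\|a_j\|^2.\tag{3.3}$$

Write $D=D(x)=D_n$. Since $D_0=0$, we obtain $0\le D_j\le D$ and

$$\sum_{j=1}^n2^{-j}\|a_j\|^2\le D,\qquad 2^{-j}\|a_j\|\le\min\{1,(2^{-j}D)^{1/2}\}.\tag{3.4}$$

(a) We first show that $w_k\ne w_{k-1}$ implies $D_k\ge2^{k-1}$. If $y_k\ne w_{k-1}$, then $\|a_k\|=2^k$ and (3.3) suffices. Otherwise $\eta_{k-1}=a_k=2^k(q_k-q_{k-1})$. Since $\|q_k\|^2=k$ and $\|q_{k-1}\|^2\le k-1$, (3.3) gives

$$D_k\ge2^k(q_k-q_{k-1},q_k)\ge2^{k-1}\big(\|q_k\|^2-\|q_{k-1}\|^2\big)\ge2^{k-1}.$$

Now let $j\le n$ be the largest index with $2^j\le\|\nabla u(x)\|$. If $w_k\ne w_{k-1}$ for some $k\ge j$, then $D\ge2^{j-1}$. If not, then $w_{j-1}=x$, which forces $\|a_j\|=2^j$, and so $D\ge2^j$. As $2^j\ge\frac12\min\{\|\nabla u(x)\|,2^n\}$, (a) follows.

(b) If $D\le1$, then (3.4) gives $\|q_n\|\le3\sqrt D\le3\sqrt{\log_2(1+D)}$. If $D>1$, let $m=\lceil\log_2D\rceil$. Then

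$$\|q_n\|\le\sqrt m+\sum_{j>m}2^{(m-j)/2}\le\sqrt m+3\le(\sqrt2+3)\sqrt{\log_2(1+D)}.$$

Both bounds imply (b).

(c) Convexity gives $u(w_{j-1})\ge u(y_j)+(a_j,w_{j-1}-y_j)\ge u(y_j)$. In the same way $u(w_j)\ge u(w_{j-1})$, because $(\eta_{j-1},q_j)\ge0$. Hence $u(y_j)\le u(x)$. Moreover $\sum_j2^{-j}u(y_j)\le V(x)$ by (3.2).

For $\alpha\ge1/2$ the claim now follows from (3.4) and the Cauchy–Schwarz inequality. For $\alpha<1/2$ we use $u(y_j)\le2^jV(x)$ and (3.4) to bound the sum by

$$V(x)^\alpha\Big(\sum_{2^j\le D}2^{j\alpha}+D^{1/2}\sum_{2^j>D}2^{j(\alpha-1/2)}\Big)\le c_\alpha V(x)^\alpha D^\alpha.\qquad∎$$

## 4. Single valued perturbation.

For $\psi\in L^1_+$ let $U(\psi)=\{f\in L^1(H):\|f(t)\|\le\psi(t)\text{ a.e.}\}$.

**Theorem 4.1.** *Let $(\alpha,\beta)$ be admissible, let $H(\phi)_{\alpha,\beta}$(1),(2) hold, and let $x_0\in\operatorname{dom}\phi(0,\cdot)$ and $\psi\in\Lambda$. For every $f\in U(\psi)$, problem $(*)_f$ has exactly one strong solution $p(f)$. It is absolutely continuous on $T$, and*

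$$\|p(f)(t)\|\le C_0\Big(1+\int_0^t\|f\|\,ds\Big),\tag{4.1}$$

*where $C_0$ depends only on $\phi$ and $x_0$. The derivatives of the functions $p(f)$, $f\in U(\psi)$, are uniformly integrable.*

*If $H(\phi)_{\alpha,\beta}$(3) holds as well, then $p(U(\psi))$ is relatively compact in $C(T,H)$, and $p$ maps weakly convergent sequences in $U(\psi)$ to uniformly convergent ones, preserving limits.*

PROOF: Uniqueness follows from (2.1).

*Step 1. Approximation.* Let $r\ge M+1$ be an integer, to be fixed below, and take $\Phi,g,h$ from Lemma 2.2. For $0<\varepsilon\le1$ let $\Phi_\varepsilon(t,\cdot)$ be the regularization in (D). Then

$$1\le\Phi_\varepsilon(t,y)\le M+K_r+\frac{(\|y\|+M)^2}{2\varepsilon},\qquad\varepsilon\|\nabla\Phi_\varepsilon(t,y)\|\le\|y\|+r.\tag{4.2}$$

Apply Lemma 2.2 to the minimizer for $\Phi_\varepsilon(t,y)$, and use the resulting point as a competitor at time $s\ge t$. Expanding the square, we get

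$$\Phi_\varepsilon(s,y)\le(1+\Delta h)\Phi_\varepsilon(t,y)+\Delta g\,\|\nabla\Phi_\varepsilon(t,y)\|\,\Phi_\varepsilon(t,y)^\alpha+\frac{(\Delta g)^2}{2\varepsilon}\Phi_\varepsilon(t,y)^{2\alpha}.\tag{4.3}$$

By (4.2) and (4.3), $\Phi_\varepsilon(\cdot,y)$ minus a suitable multiple of $g+h$ is nonincreasing. So $\Phi_\varepsilon(\cdot,y)$ is measurable. Taking difference quotients and using the separability of $H$, we see that $\nabla\Phi_\varepsilon(\cdot,y)$ is measurable too. Since the gradient is Lipschitz in $y$, the equation

$$-\dot x_\varepsilon=\nabla\Phi_\varepsilon(t,x_\varepsilon)+f,\qquad x_\varepsilon(0)=x_0,$$

has a unique absolutely continuous solution on $T$. Put $E_\varepsilon(t)=\Phi_\varepsilon(t,x_\varepsilon(t))$ and $\xi_\varepsilon(t)=\nabla\Phi_\varepsilon(t,x_\varepsilon(t))$.

Take $z$ from Lemma 2.1 with $\delta=\sqrt\varepsilon$, so that $\Phi_\varepsilon(t,z(t))\le M+K_r+1$. Between the jumps of $z$, convexity gives

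$$\frac12\frac d{dt}\|x_\varepsilon-z\|^2\le M+K_r+1-E_\varepsilon+\|f\|\,\|x_\varepsilon-z\|.\tag{4.4}$$

By Lemma 2.1(i), $E_\varepsilon\ge K_r-M(1+\|x_\varepsilon\|)-M^2/2$. Hence $\sigma=(1+\|x_\varepsilon-z\|^2)^{1/2}$ satisfies $\dot\sigma\le C+\|f\|$, with $C$ depending only on $M$. The jumps of $\sigma$ add up to at most $M$. So $x_\varepsilon$ satisfies (4.1) with a constant $C_0$ independent of $r$, $\varepsilon$ and $f$.

Now fix $r\ge M+1$ with $r>C_0(1+\|\psi\|_1)$. Then $x_\varepsilon(t)\in B_r$ for all $t$. The jumps of $\frac12\|x_\varepsilon-z\|^2$ add up to at most $2rM$, so integration of (4.4) yields

$$\int_0^bE_\varepsilon\,dt\le C_1,\tag{4.5}$$

with $C_1$ independent of $\varepsilon$ and of $f\in U(\psi)$.

*Step 2. The functions $\xi_\varepsilon$ are uniformly integrable, uniformly in $f\in U(\psi)$.* Write $x,E,\xi$ for $x_\varepsilon,E_\varepsilon,\xi_\varepsilon$. Fix $\lambda\ge1$ and $n\ge1$. Apply Section 3 to $u(t,\cdot)=\Phi_\varepsilon(t,\cdot)/\lambda$, obtaining $V(t,\cdot)$, $D(t,\cdot)$ and $\Gamma(t,\cdot)$. By (4.2), these four functions are bounded on $T\times B_r$.

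Let $y\in B_r$ and $t\le s$. Use the points given by Lemma 3.1(c) for $V(t,y)$ as competitors in formula (3.2) for $V(s,y)$. By (4.3),

$$V(s,y)\le(1+\Delta h)V(t,y)+\lambda^\alpha\Delta g\,\Gamma(t,y)+C'(\Delta g)^2,$$

where $C'$ does not depend on $t,s,y$. Therefore $v(t)=e^{-h(t)}V(t,x(t))$ satisfies

$$v(s)-v(t)\le e^{-h(t)}\big[V(t,x(s))-V(t,x(t))+\lambda^\alpha\Delta g\,\Gamma(t,x(s))+C'(\Delta g)^2\big].\tag{4.6}$$

The right side is at most a constant times $\Delta g+\int_t^s\|\dot x\|$. So $v$ is the sum of an absolutely continuous function and a nonincreasing one. In particular $v$ is differentiable a.e. and $v(t)\le v(0)+\int_0^t\dot v$.

Divide (4.6) by $s-t$ and let $s\downarrow t$. Recall that $V(t,\cdot)$ is Lipschitz and Gâteaux differentiable, that $\Gamma(t,\cdot)$ is continuous, and that $\dot x=-\lambda\nabla u-f$. With Lemma 3.1(b) we obtain

$$\dot v\le e^{-h}\big[-\lambda D+6\psi\sqrt{\log(1+D)}+\lambda^\alpha\dot g\,\Gamma\big]\quad\text{a.e.}\tag{4.7}$$

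Here and below $V,D,\Gamma$ are evaluated at $(t,x(t))$.

The second term in the bracket satisfies

$$6\psi\sqrt{\log(1+D)}\le\frac{\lambda D}4+42\,\psi\sqrt{\log(1+\psi/\lambda)}.\tag{4.8}$$

Indeed, if the left side exceeds $\lambda D/4$, then $\log(1+D)\le D$ gives $\sqrt D<24\psi/\lambda$. In that case $\log(1+D)\le2\log(1+24\psi/\lambda)\le48\log(1+\psi/\lambda)$. Since $\psi\in\Lambda$, the last term of (4.8) tends to $0$ in $L^1$ as $\lambda\to\infty$.

For the third term there are two cases. If $\alpha\ge1/2$, then

$$\lambda^\alpha\dot g\,\Gamma=\dot g\,E^{\alpha-1/2}(\lambda DV)^{1/2}\le\frac{\lambda D}4+kV,\qquad k:=\dot g^2E^{2\alpha-1}.$$

As $2/\beta+(2\alpha-1)=1$, Hölder's inequality and (4.5) give $\|k\|_1\le\|\dot g\|_\beta^2\,C_1^{2\alpha-1}$.

If $\alpha<1/2$, put $\kappa=\alpha\beta\in(0,1)$. By Young's inequality, with $c$ depending only on $\alpha$,

$$\lambda^\alpha\dot g\,\Gamma=c_\alpha\dot g\,V^\alpha(\lambda D)^\alpha\le\frac{\lambda D}4+c\,\dot g^\beta V^\kappa .$$

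We have both $V^\kappa\le(E/\lambda)^\kappa\le\lambda^{-\kappa}E$ and $V^\kappa\le1+V$. Hence

$$c\,\dot g^\beta V^\kappa\le c\,\lambda^{-\kappa/2}E+c\,\dot g^\beta\chi_{\{\dot g^\beta>\lambda^{\kappa/2}\}}+kV,\qquad k:=c\,\dot g^\beta .$$

By (4.5), the first two terms on the right tend to $0$ in $L^1$ as $\lambda\to\infty$.

In both cases (4.7) becomes

$$\dot v+\tfrac12e^{-h(b)}\lambda D\le kv+R_\lambda\quad\text{a.e.},$$

where $k,R_\lambda\ge0$, $\|k\|_1\le C_2$, and $\|R_\lambda\|_1\le\omega(\lambda)\to0$ as $\lambda\to\infty$. Neither $C_2$ nor $\omega$ depends on $n$, $\varepsilon$ or $f$, and $C_2$ does not depend on $\lambda$.

By Lemma 3.1(a), $\lambda D\ge\frac14\min\{\|\xi\|,2^n\lambda\}$ wherever $\|\xi\|\ge2\lambda$. Also $v(0)\le\Phi(0,x_0)/\lambda$. Insert these bounds, apply Gronwall's inequality, and let $n\to\infty$. The result is

$$\int_{\{\|\xi_\varepsilon\|\ge2\lambda\}}\|\xi_\varepsilon\|\,dt\le8e^{h(b)+C_2}\Big(\frac{\Phi(0,x_0)}\lambda+\omega(\lambda)\Big),$$

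which proves the claim.

*Step 3. Passage to the limit.* Let $\zeta=\|\xi_\varepsilon\|+\|\xi_{\varepsilon'}\|$. We know that $\xi_\varepsilon\in\partial\Phi(t,x_\varepsilon-\varepsilon\xi_\varepsilon)$ and $\varepsilon\|\xi_\varepsilon\|\le2r$. By monotonicity,

$$\frac12\frac d{dt}\|x_\varepsilon-x_{\varepsilon'}\|^2\le-(\xi_\varepsilon-\xi_{\varepsilon'},\varepsilon\xi_\varepsilon-\varepsilon'\xi_{\varepsilon'})\le\zeta\min\{4r,(\varepsilon+\varepsilon')\zeta\}.$$

For every $N>0$ the integral of the right side is at most $(\varepsilon+\varepsilon')N^2b+4r\int_{\{\zeta>N\}}\zeta$. By Step 2, $x_\varepsilon$ therefore converges uniformly to some $x$ as $\varepsilon\to0$.

By (C), choose $\varepsilon_m\downarrow0$ with $\xi_{\varepsilon_m}\to\xi$ weakly in $L^1(H)$. Then $x$ is absolutely continuous, $-\dot x=\xi+f$, and (4.1) holds. For each measurable $A$ we have $\int_A\|\xi\|\le\liminf\int_A\|\xi_{\varepsilon_m}\|$. So the limits $\xi$ are uniformly integrable as $f$ ranges over $U(\psi)$.

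The functions $(\xi_{\varepsilon_m},x-x_{\varepsilon_m})$ tend to $0$ in $L^1$, hence a.e. along a subsequence. Since each $\Phi_\varepsilon(t,\cdot)$ is continuous and $\Phi_\varepsilon\uparrow\Phi$, we have $\liminf E_{\varepsilon_m}(t)\ge\Phi(t,x(t))$. Finally $(\xi_\varepsilon,y-x_\varepsilon)\le\Phi(t,y)-E_\varepsilon$ for all $y$. Thus for a.e. $t$ and all $y\in\operatorname{dom}\Phi(t,\cdot)$,

$$\limsup_m\,(\xi_{\varepsilon_m}(t),y-x(t))\le\Phi(t,y)-\Phi(t,x(t)).$$

By Mazur's lemma, convex combinations of the tails of $(\xi_{\varepsilon_m})$ converge to $\xi$ a.e. It follows that $\xi(t)\in\partial\Phi(t,x(t))$ a.e. Because $\|x(t)\|<r$, this set equals $\partial\phi(t,x(t))$. So $x=p(f)$ is a strong solution.

*Step 4. Compactness.* Assume (3). The set $W=p(U(\psi))$ is equicontinuous, by Step 3. Testing $\xi(s)\in\partial\Phi(s,x(s))$ with $\tilde z(s)$ gives

$$\Phi(s,x(s))\le M+K_r+2r\|\xi(s)\|\quad\text{a.e.}$$

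The integral of the right side over any interval of length $\tau$ is at most some $\omega_1(\tau)$, independent of $x\in W$, with $\omega_1(\tau)\to0$ as $\tau\to0$.

Let $0<\tau\le t\le b$ and $x\in W$. There is $t'\in(t-\tau,t)$ with $\Phi(t',x(t'))\le\omega_1(\tau)/\tau$. By Hölder's inequality, $g(t)-g(t')\le\|\dot g\|_\beta\tau^\alpha$. Lemma 2.2 then places $x(t')$ within $\|\dot g\|_\beta\,\omega_1(\tau)^\alpha$ of the compact set

$$\{y:\Phi(t,y)\le(1+h(b))\,\omega_1(\tau)/\tau\}.$$

Together with equicontinuity, this shows that $\{x(t):x\in W\}$ is totally bounded. By the Arzelà–Ascoli theorem, $W$ is relatively compact.

Finally, let $f_m\to f$ weakly in $U(\psi)$. By the first inequality in (2.1), every uniformly convergent subsequence of $p(f_m)$ has the limit $p(f)$. Hence $p(f_m)\to p(f)$. ∎

## 5. Nonconvex perturbation.

Our main theorem uses the following hypothesis, which allows unbounded values.

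$\underline{H(F)_1}$: $F:T\times H\to P_f(H)$ has these properties.

1. $F$ is graph measurable.
2. $F(t,\cdot)$ is l.s.c. for a.e. $t$.
3. For some $\psi\in\Lambda$, a.e. $t$ and all $x$, $\ d(0,F(t,x))\le\psi(t)(1+\|x\|)$.

**Theorem 5.1.** *Let $(\alpha,\beta)$ be admissible, and assume $H(\phi)_{\alpha,\beta}$ and $H(F)_1$. Then for every $x_0\in\operatorname{dom}\phi(0,\cdot)$, problem $(*)$ has a strong solution which is absolutely continuous on all of $T$.*

PROOF: Define $\rho$ and $\psi_1$ by

$$1+\rho(t)=(1+C_0)\exp\Big(C_0\int_0^t(1+\psi)\,ds\Big),\qquad\psi_1=(1+\psi)(1+\rho).$$

Then $\psi_1\in\Lambda$ and $\rho(t)=C_0(1+\int_0^t\psi_1)$. By Theorem 4.1 and Mazur's compactness theorem, the closed convex hull $\hat W$ of $p(U(\psi_1))$ is compact in $C(T,H)$. By (4.1), its elements satisfy $\|x(t)\|\le\rho(t)$.

For $x\in\hat W$ let

$$G_x(t)=\{v\in F(t,x(t)):\|v\|<\psi_1(t)\}.$$

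This multifunction is graph measurable and has nonempty values a.e. Let $G(x)$ be the closure of $S^1_{G_x}$ in $L^1(H)$. It is decomposable, and it is nonempty by (A). Since $F$ has closed values, $G(x)\subseteq U(\psi_1)\cap S^1_{F(\cdot,x(\cdot))}$.

To see that $G$ is l.s.c., let $x_m\to x$ in $\hat W$ and $f\in S^1_{G_x}$. For a.e. $t$, the vector $f(t)$ is a limit of points of $F(t,x_m(t))$, and these eventually have norm less than $\psi_1(t)$. Hence $d_m(t)=d(f(t),G_{x_m}(t))$ tends to $0$ a.e., and $d_m\le2\psi_1$. By (A) there are $f_m\in S^1_{G_{x_m}}$ with $\|f_m(t)-f(t)\|\le d_m(t)+1/m$. So $d(f,G(x_m))\to0$. By density this holds for all $f\in G(x)$, which is lower semicontinuity.

By (B), $G$ has a continuous selector $\gamma:\hat W\to L^1(H)$. By (2.1), $p\circ\gamma$ is a continuous map of $\hat W$ into itself. Schauder's theorem gives a point $x=p(\gamma(x))$, and this $x$ solves $(*)$. ∎

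## 6. Convex perturbation.

Let $H_w$ denote $H$ with its weak topology.

$\underline{H(F)_2}$: $F:T\times H\to P_{fc}(H)$ has these properties.

1. $F(\cdot,x)$ is graph measurable for each $x$.
2. $F(t,\cdot)$ is upper semicontinuous from $H$ into $H_w$ for a.e. $t$.
3. For some $\psi\in\Lambda$, a.e. $t$, all $x$ and all $v\in F(t,x)$, $\ \|v\|\le\psi(t)(1+\|x\|)$.

**Theorem 6.1.** *The conclusion of Theorem 5.1 remains true when $H(F)_1$ is replaced by $H(F)_2$.*

PROOF: We first record a closure property. Suppose that $x_m(t)\to x(t)$ a.e., $f_m\in S^1_{F(\cdot,x_m(\cdot))}$, and $f_m\to f$ weakly in $L^1(H)$. For a.e. $t$, every open half-space containing $F(t,x(t))$ contains $f_m(t)$ for large $m$. By Mazur's lemma, $f(t)$ lies in the closure of each such half-space. Hence $f\in S^1_{F(\cdot,x(\cdot))}$.

Take $\psi_1$ as in the previous proof. The convex set $U(\psi_1)$ is weakly compact by (C), and weakly metrizable because $L^1(H)$ is separable. For $f\in U(\psi_1)$ put $L(f)=S^1_{F(\cdot,p(f)(\cdot))}$. By (4.1) this is a convex subset of $U(\psi_1)$.

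To see that $L(f)$ is nonempty, approximate $p(f)$ uniformly by step functions $x_m$ and choose $f_m\in S^1_{F(\cdot,x_m(\cdot))}$ by (A). By (C) a subsequence converges weakly, and its limit lies in $L(f)$ by the closure property.

The closure property and the last assertion of Theorem 4.1 show that the graph of $L$ is weakly closed. The Kakutani–Ky Fan theorem gives $f\in L(f)$, and $p(f)$ solves $(*)$. ∎

## 7. Examples.

We begin with a problem in the new range of exponents. Let $Z\subset\mathbf R^N$ be a bounded domain and $H=L^2(Z)$. Take an obstacle $\theta\in W^{1,1}(T,H^1_0(Z))\cap W^{1,\beta}(T,L^2(Z))$. Put $\phi(t,x)=\frac12\int_Z|\nabla x|^2$ if $x\in H_0^1(Z)$ and $x\ge\theta(t)$, and $\phi(t,x)=+\infty$ otherwise. The choice $\hat x=x+\theta(s)-\theta(t)$ and Rellich's theorem verify $H(\phi)_{0,\beta}$. So Theorems 5.1 and 6.1 apply for every $\beta>1$, whereas [16] requires $\beta=2$ for this choice of $\hat x$.

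The remaining examples show that our conditions are sharp.

**Theorem 7.1.** *Let $T=[0,2]$.*

(i) *Let $H=\ell^2$, $\phi(t,x)=\phi_0(x)=\frac12\sum_{k\ge1}2^kx_k^2$ and $x_0=0$. For every $\psi\in L^1_+\setminus\Lambda$ there are a function $\tilde\psi$ equimeasurable with $\psi$ and an $f\in U(\tilde\psi)$ such that $(*)_f$ has no strong solution.*

(ii) *If $(\alpha,\beta)$ is not admissible, there are $H$, a function $\phi$ satisfying $H(\phi)_{\alpha,\beta}$, and $x_0\in\operatorname{dom}\phi(0,\cdot)$ such that $(*)$ with $F=\{0\}$ has no strong solution. Unless $(\alpha,\beta)=(0,1)$, one can take $H=\mathbf R^2$.*

PROOF: (i) Let $\psi^*$ be the nonincreasing rearrangement of $\psi$, and let $\tilde\psi$ be its translate by $1$ modulo $2$. For $0<s\le1/2$ let $n(s)=\lfloor\log_2(1/s)\rfloor$, the number of $k\ge1$ with $s\le2^{-k}$. Since $\psi^*(s)\le\|\psi\|_1/s$, we have $\log(1+\psi^*(s))\le Cn(s)$. So $\psi\notin\Lambda$ implies $\int_0^{1/2}\psi^*\sqrt n\,ds=\infty$.

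Define the coordinates of $f$ by

$$f_k(1+s)=-\psi^*(s)\,n(s)^{-1/2}\quad\text{for }0<s\le2^{-k},$$

and $f_k=0$ at all other times. Then $f\in U(\tilde\psi)$. The finite numbers $I_k=\int_0^{2^{-k}}\psi^*n^{-1/2}\,ds$ satisfy $\sum_kI_k=\int_0^{1/2}\psi^*\sqrt n\,ds=\infty$.

A strong solution would satisfy $\dot x_k=-2^kx_k-f_k$ and $x_k(0)=0$. For $2^{-k}<\tau<2^{1-k}$, the variation of constants formula gives

$$|\dot x_k(1+\tau)|=2^kx_k(1+\tau)\ge e^{-2}2^kI_k .$$

These intervals are disjoint, so $\int_1^{3/2}\|\dot x\|\,dt\ge e^{-2}\sum_{k\ge2}I_k=\infty$. This contradicts absolute continuity on $[1,3/2]$.

(ii) Either $(\alpha,\beta)=(0,1)$ or $\alpha+1/\beta>1$.

In the first case take $f$ from (i), and put $a(t)=\int_0^tf$ and $\phi(t,x)=\phi_0(x-a(t))$. The function $\phi_0$ is of compact type, and $\hat x=x+a(s)-a(t)$ verifies $H(\phi)_{0,1}$. If $x$ solved $(*)$ with $F=\{0\}$ and $x_0=0$, then $x-a$ would solve the problem in (i), which is impossible.

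In the second case choose $\mu\in(0,1/2)$ with $1-\alpha+2\mu\alpha<1/\beta$. For $0\le t<1$ write $\tau=1-t$ and put

$$P(t)=\tau^\mu(\cos\tau^{-\mu},\sin\tau^{-\mu}),\qquad E(t)=\mu\tau^{2\mu-1},\qquad Q(t)=P(t)/E(t).$$

Put $Q=0$ on $[1,2]$. The function $E$ is increasing, and $Q$ is absolutely continuous on $T$, with $\|\dot Q\|\le\mu^{-1}\tau^{-2\mu}$ on $[0,1)$.

For $t<1$ define $\phi(t,\ell Q(t))=\ell$ when $0\le\ell\le E(t)$, and $\phi(t,\cdot)=+\infty$ off the segment $[0,P(t)]$. For $t\ge1$ let $\phi(t,\cdot)$ be the indicator function of $\{0\}$. Conditions (1) and (3) are clear, and (2) is trivial for $t\ge1$.

For $t<1$, $x=\ell Q(t)$ and $s\ge t$, take $\hat x=\ell Q(s)$. Then $\phi(s,\hat x)\le\ell$. Since $\ell\le E(t)$ and $E$ increases,

$$\|\hat x-x\|\le\ell^\alpha\int_t^{\min\{s,1\}}E^{1-\alpha}\|\dot Q\|\,dt' .$$

The integrand is at most $\mu^{-\alpha}(1-t')^{-(1-\alpha+2\mu\alpha)}$, which belongs to $L^\beta(0,1)$. So $H(\phi)_{\alpha,\beta}$ holds with $K_r=1$ and $h_r=0$.

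For $t<1$ we have $(-\dot P,P)=E$. Thus $\phi(t,\cdot)$ agrees on its domain with the linear function $(-\dot P(t),\cdot)$, and $-\dot P(t)\in\partial\phi(t,P(t))$. By monotonicity, a strong solution starting at $x_0=P(0)$ must equal $P$ on $[0,1)$. But $\|\dot P(t)\|\ge\mu/(1-t)$, so it cannot be absolutely continuous on $[1/2,1]$. ∎

**Remarks.** (1) For linear autonomous equations in Hilbert space, $L^p$ estimates of $\dot x$ with $1<p<\infty$ are due to de Simon [8], and their failure for $p=1$ is known (Guerre-Delabrière [11]). The square root of a logarithm also appears in the path length bounds of Gupta–Balakrishnan–Ramdas [12] for quadratic functions. The geometric spectrum in (i) is the device of their lower bound.

(2) The convex valued theorem of [16] is printed with $\psi\in L^1_+$, although its proof takes place in $L^2$. By Theorem 7.1(i) it fails for general $\psi\in L^1_+$. Theorem 6.1 gives the correct class.

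(3) Theorem 7.1(ii) concerns the whole class $H(\phi)_{\alpha,\beta}$, and subclasses may behave better. For example, Moreau's theorem [15] covers the pair $(0,1)$ when each $\phi(t,\cdot)$ is an indicator function and $F=\{0\}$.
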